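# A Sharp Addition Law for the AUC of Feature Crosses

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how good a feature cross must be when only the quality of each individual feature is known. Quality is measured by the maximum area under the ROC curve (AUC), or equivalently by the detectability $d=\sqrt2\,\Phi^{-1}(\mathrm{AUC}^*)$. A textbook rule says that $d^2$ is additive for conditionally independent Gaussian features whose variances do not depend on the label.

We show that one direction of this rule holds for all distributions, at a cost of less than five percent. Under the naïve Bayes assumption alone,
$$d(A)^2\ \ge\ \frac3\pi\sum_{a\in A}d(a)^2,$$
and the constant $3/\pi=0.9549\ldots$ is optimal at every signal level. In particular, the Gaussian rule never overstates the AUC of a cross by more than $0.0056$. As consequences, we obtain a sharp inequality for the Gini mean difference of a sum of independent random variables, and the asymptotically exact approximation ratio $\sqrt{3/(\pi k)}$ for choosing $k$ features from their individual AUCs. The underlying extremal problem is not convex. We show that its optimizers also solve a second, convex problem, which forces them to be symmetric and log-concave. They can then be replaced by Gaussians one at a time.

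## 1 Introduction

Features are often evaluated separately and used jointly. The AUC of a single column is easy to estimate, whereas the cross of $k$ columns has a vocabulary exponential in $k$. It is therefore useful to know what the individual AUCs imply about the cross.

Consider 25 features that are independent given the label, each with AUC $0.6$. If they are Gaussian with label-independent variances, the classical rule of signal detection theory [8, 20] gives their cross an AUC of $0.897$. Categorical features are not Gaussian, and their ROC curves can have very different shapes. Could an unfavorable choice of shapes bring the cross down to $0.8$, or to $0.7$?

Chen, Esfandiari, Fu, Mirrokni and Yu [5] proved that the maximum AUC is monotone and submodular under the naïve Bayes assumption. Submodularity limits how quickly features accumulate. It does not limit how slowly they do so, and in our example these two properties guarantee only $0.6$. We prove that the AUC is always at least $0.892$. To our knowledge, the best constant in a distribution-free version of the Gaussian rule has not been studied before.

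Section 1.1 states the results and outlines the method, and Section 2 sets up notation. Section 3 shows that the constants are tight. Section 4 treats a single feature, and Section 5, the core of the paper, treats crosses. Sections 6 and 7 discuss earlier work and conclude. The proofs of the lemmas are in the appendices.

### 1.1 Problem Statement and Contributions

Let $U$ be a finite set of features with finite vocabularies, and let $C\in\{0,1\}$ be the label. For $A\subseteq U$, write $P_i^A$ for the law of the cross $X_A=(X_a)_{a\in A}$ given $C=i$. The AUC of a scoring function is the probability that a positive example outscores an independent negative example, with ties counted as one half. Its maximum over functions of $X_A$ is $\mathrm{AUC}^*(A)$. By [5, Observation 1],
$$F(A):=2\,\mathrm{AUC}^*(A)-1=d_{TV}\big(P_1^A\times P_0^A,\ P_0^A\times P_1^A\big).\tag{1}$$

**Assumption 1 (Naïve Bayes).** For $i=0,1$, the measure $P_i^U$ is the product of the measures $P_i^a$, $a\in U$.

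This assumption is in force throughout. We write $N$ for a standard Gaussian variable, with density $\varphi$ and distribution function $\Phi$.

**Definition 1 (Detectability).** The detectability of $A$ is $d(A)=\sqrt2\,\Phi^{-1}(\mathrm{AUC}^*(A))\in[0,\infty]$. Equivalently, $F(A)=\operatorname{erf}(d(A)/2)$.

Thus $d(A)$ is the separation at which two unit-variance Gaussians have the same AUC as $A$. Entropy power is defined from entropy in the same way, and our main result is an analogue of the entropy power inequality [19].

**Theorem 1 (Addition law).** For every $A\subseteq U$,
$$\Big(\frac3\pi\sum_{a\in A}d(a)^2\Big)^{1/2}\ \le\ d(A)\ \le\ \sum_{a\in A}d(a).$$

The upper bound is elementary, and the content is in the lower bound. Since $t\varphi(t)\le\varphi(1)$, we have $\Phi(z)-\Phi(\sqrt{3/\pi}\,z)\le\frac12\varphi(1)\log(\pi/3)<0.0056$ for $z\ge0$. Hence
$$\mathrm{AUC}^*(A)\ \ge\ \Phi\bigg(\sqrt{\sum_{a\in A}\Phi^{-1}(\mathrm{AUC}^*(a))^2}\bigg)-0.0056,$$
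whatever the number of features and the sizes of their vocabularies.

**Theorem 2 (Tightness).** Let $D>0$ and let $K\ge2$ be an integer. There are instances with $n$ features, each taking $K$ values, such that as $n\to\infty$,
$$\sum_{a\in U}d(a)^2\to D^2\qquad\text{and}\qquad d(U)^2\to\frac3\pi\cdot\frac{K^2}{K^2-1}\,D^2 .$$

So $3/\pi$ cannot be improved, and the inequality with constant $1$ already fails for five-valued features.

Feature cross search asks for a set of at most $k$ features that maximizes $F$. Submodularity shows that taking the $k$ best individual features is a $1/k$-approximation. Theorem 1 gives the true ratio.

**Corollary 3.** Taking the $k$ features of largest individual AUC is a $\sqrt{3/(\pi k)}$-approximation for feature cross search. No algorithm that sees only the individual AUCs, even a randomized one, has ratio better than $(1+o(1))\sqrt{3/(\pi k)}$ as $k\to\infty$.

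The weak-signal limit of Theorem 1 is a statement about sums of random variables. A prime on a random variable denotes an independent copy, and $G(Y)=\mathbb E|Y-Y'|$ is the Gini mean difference.

**Corollary 4.** If $Y_1,\dots,Y_n$ are independent and integrable, then
$$G(Y_1+\dots+Y_n)^2\ \ge\ \frac3\pi\sum_{j=1}^nG(Y_j)^2 .$$
The constant is the best one independent of $n$.

The lower bound in Theorem 1 is proved in four steps.

First, we encode each feature by a measure on the line, so that crossing becomes convolution. We add an auxiliary Gaussian feature and look for the worst cross with prescribed individual AUCs. Each optimal measure turns out to be an eigenfunction, on an interval, of a convolution operator built from the others.

Second, we note that these eigenvalue equations are also the optimality conditions of a different problem, that of minimizing $G$ of a sum when $G$ of each summand is given. That problem is convex in the quantile functions, and its essentially unique solution is symmetric and log-concave. Our non-convex problem inherits this structure.

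Third, we use the structure to replace one feature by a Gaussian feature with the same Bhattacharyya coefficient, without increasing the AUC of the cross.

Finally, we show that this Gaussian feature has at least $3/\pi$ of the squared detectability of the feature it replaces. It merges with the auxiliary Gaussian, and induction completes the proof.

## 2 Preliminaries

### 2.1 Profiles

**Definition 2 (Profile).** A profile is a nonnegative Borel measure $m$ on $\mathbb R$ with $\int e^x\,dm\le1$ and $\int e^{-x}\,dm\le1$. We write $\mathcal M$ for the set of profiles and $|m|$ for the total mass. The profile of $A\subseteq U$ is
$$m_A=\sum_{v:\ P_0^A(v)P_1^A(v)>0}\sqrt{P_0^A(v)P_1^A(v)}\ \ \delta_{\frac12\log(P_1^A(v)/P_0^A(v))}.$$

These weights and locations appear in [5, Appendix C], and in transform form in [2]. The mass $|m_A|$ is the Bhattacharyya coefficient. By Assumption 1, $m_A$ is the convolution of the $m_a$, $a\in A$.

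For finite measures put
$$\langle m,\nu\rangle=\iint e^{-|x-y|}\,m(dx)\,\nu(dy),\qquad \mathcal E(m)=\langle m,m\rangle .$$
This form is positive semi-definite, because $e^{-|x|}$ is a characteristic function. For $m\in\mathcal M$ we have $0\le\mathcal E(m)\le1$, with the extremes attained only at $m=0$ and $m=\delta_0$. Define $\tau(m)\in[0,\infty]$ by
$$\mathcal E(m)=\operatorname{erfc}\sqrt{\tau(m)} .$$
By (1),
$$1-F(A)=\sum_{v,w}\min\{P_1^A(v)P_0^A(w),\ P_0^A(v)P_1^A(w)\}=\mathcal E(m_A),$$
and so $\tau(m_A)=d(A)^2/4$.

The set $\mathcal M$ is convex and closed under convolution. It is weakly closed and satisfies $\int\cosh x\,dm\le1$, so it is weakly compact. Both convolution and $\mathcal E$ are weakly continuous. If $Y_j\sim m_j/|m_j|$ are independent, then
$$\mathcal E(m_1*\dots*m_n)=\prod_j|m_j|^2\cdot\mathbb E\exp\Big(-\Big|\sum_j(Y_j-Y_j')\Big|\Big).\tag{2}$$

The *Gaussian profile* $\gamma_s$ is $e^{-s/2}$ times the law of $\sqrt s\,N$. We have $\gamma_s*\gamma_t=\gamma_{s+t}$ and $\mathcal E(\gamma_s)=e^{-s}\,\mathbb Ee^{-\sqrt{2s}|N|}=\operatorname{erfc}\sqrt s$. Thus $\tau(\gamma_s)=s$.

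### 2.2 Log-Concavity and Convex Order

We use the following standard facts [17]. Log-concave laws on $\mathbb R$ are closed under convolution, conditioning on an interval, and weak limits. They have log-concave tail functions, and they have densities unless they are point masses. A family of such laws with bounded first absolute moments has uniformly exponential tails.

Call a density *regular* if it is the convolution of a centered Gaussian density with an even log-concave law, possibly $\delta_0$. A regular density is even, positive, log-concave and smooth, with bounded derivatives.

Write $V\le_{cx}\tilde V$ if $\mathbb E\psi(V)\le\mathbb E\psi(\tilde V)$ for all convex $\psi$. By the *cut criterion* [10], this holds whenever the means are equal and the quantile function of $V$ minus that of $\tilde V$ is first nonnegative and then nonpositive.

## 3 Tightness Results

In this section we prove Theorem 2, and deduce the two corollaries from Theorem 1.

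Let $Y$ be bounded and $\varepsilon>0$. Put $M_\pm=\mathbb Ee^{\pm\varepsilon Y}$, and let $m^Y_\varepsilon$ be $(M_+M_-)^{-1/2}$ times the law of $\varepsilon Y+\frac12\log(M_-/M_+)$. Then $m_\varepsilon^Y\in\mathcal M$, and independent sums correspond to convolutions. If $Y$ takes $K$ values, this is the profile of the $K$-valued feature with $P_1(y)\propto e^{\varepsilon y}\Pr[Y=y]$ and $P_0(y)\propto e^{-\varepsilon y}\Pr[Y=y]$. As $\varepsilon\to0$,
$$\mathcal E(m^Y_\varepsilon)=\frac{\mathbb Ee^{-\varepsilon|Y-Y'|}}{\mathbb E\cosh\varepsilon(Y-Y')}=1-\varepsilon G(Y)+O(\varepsilon^2),\qquad \frac{\tau(m^Y_\varepsilon)}{\varepsilon^2}\to\frac\pi4G(Y)^2.\tag{3}$$

*Proof of Theorem 2.* Let $Y$ be uniform on $K$ points with unit spacing, centered at $0$. Its variance is $\sigma^2=(K^2-1)/12$, and $G(Y)=(K^2-1)/(3K)$. Take $n$ features with profile $m^Y_\varepsilon$, where $\varepsilon=t/\sqrt n$. By (3), $\sum_ad(a)^2\to\pi t^2G(Y)^2$, and we choose $t$ to make this $D^2$. By the central limit theorem, $m_U\to\gamma_{t^2\sigma^2}$ weakly, so $d(U)^2\to4t^2\sigma^2$. The ratio of the limits is
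$$\frac{4\sigma^2}{\pi G(Y)^2}=\frac3\pi\cdot\frac{K^2}{K^2-1}.\tag{4}$$
∎

*Proof of Corollary 4.* For finitely valued $Y_j$, apply Theorem 1 to the features with profiles $m_\varepsilon^{Y_j}$ and let $\varepsilon\to0$ in (3). The general case follows by approximation in $L^1$. For independent copies of the variable $Y$ above, $G(Y_1+\dots+Y_n)^2/n\to4\sigma^2/\pi$. So (4) shows that the constant is optimal. ∎

*Proof of Corollary 3.* Let $A$ be the chosen set and let $x=(d(a)/2)_{a\in A}$. By Theorem 1, the optimum is at most $\operatorname{erf}\|x\|_1\le\operatorname{erf}(\sqrt k\|x\|_2)$. By Theorem 1 and the concavity of $\operatorname{erf}$ on $[0,\infty)$,
$$F(A)\ge\operatorname{erf}\big(\sqrt{3/\pi}\,\|x\|_2\big)\ge\sqrt{3/(\pi k)}\ \operatorname{erf}\big(\sqrt k\|x\|_2\big).$$

For the converse, take $n-k$ features with profile $m_\varepsilon^Y$, where $Y$ is as in (4). At $k$ random positions insert features that reveal the label with probability $1-\theta$ and are blank otherwise. These have profile $\theta\delta_0$. Choose $\theta^2=\mathcal E(m^Y_\varepsilon)$, so that all individual AUCs coincide.

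The optimum is at least $1-\theta^{2k}=k\varepsilon G(Y)+O(\varepsilon^2)$. With probability at least $1-k^2/n$, the algorithm selects no inserted feature, and then its value is at most $\varepsilon G(Y_1+\dots+Y_k)+O(\varepsilon^2)$. Letting $\varepsilon\to0$ and $n\to\infty$ bounds its ratio by $G(Y_1+\dots+Y_k)/(kG(Y))$. Now let $k\to\infty$, use (4), and let $K\to\infty$. ∎

## 4 Relating Maximum AUC to the Bhattacharyya Coefficient

The Gaussian profile with the same mass as $m$ is $\gamma_b$ with $b=-2\log|m|$. The next proposition compares its detectability with that of $m$. This is the only step of the main proof in which a constant is lost.

**Proposition 5.** If $m\in\mathcal M$ and $0<\mathcal E(m)<1$, then $-2\log|m|\ge\frac3\pi\tau(m)$.

The extremal profiles for a given value of $\mathcal E$ are uniform, which reduces the proposition to an inequality in one variable.

**Lemma 6 (Proof in Appendix A).** For every $r>0$,
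$$\coth r-\frac r{\sinh^2r}\ \le\ \operatorname{erf}\sqrt{\frac{2\pi}3\log\frac{\sinh r}r}\,.$$

*Proof of Proposition 5.* Let $u_r\in\mathcal M$ have density $1/(2\sinh r)$ on $[-r,r]$. For all $x$,
$$\int_{-r}^re^{-|x-y|}\,dy\ \ge\ 2-e^{x-r}-e^{-x-r},$$
with equality when $|x|\le r$. Therefore
$$\langle u_r,m\rangle\ge\frac{|m|-e^{-r}}{\sinh r},\qquad \mathcal E(u_r)=\frac{|u_r|-e^{-r}}{\sinh r}.$$
In particular $1-\mathcal E(u_r)=\coth r-r/\sinh^2r$, which runs from $0$ to $1$. Choose $r$ with $\mathcal E(u_r)=\mathcal E(m)$. Cauchy–Schwarz gives $\langle u_r,m\rangle\le\mathcal E(u_r)$, and hence $|m|\le|u_r|=r/\sinh r$. By Lemma 6,
$$\tau(m)=\tau(u_r)\le\frac{2\pi}3\log\frac{\sinh r}r\le-\frac{2\pi}3\log|m|.\qquad∎$$

## 5 Convolution of Profiles

Theorem 1 follows from a statement about general profiles.

**Proposition 7.** For all $n\ge0$, $s>0$ and $m_1,\dots,m_n\in\mathcal M$,
$$\tau(\gamma_s*m_1*\dots*m_n)\ \ge\ s+\frac3\pi\sum_{j=1}^n\tau(m_j).$$

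*Proof of Theorem 1.* For the lower bound, apply Proposition 7 to the profiles $m_a$ and let $s\to0$. For the upper bound, (2) and the triangle inequality give $\mathcal E(m_A)\ge\prod_a\mathcal E(m_a)$. Since $\operatorname{erfc}$ is log-concave and equals $1$ at $0$, we have $\prod_a\operatorname{erfc}(d(a)/2)\ge\operatorname{erfc}(\sum_ad(a)/2)$. ∎

To prove Proposition 7, fix $s>0$ and $e_1,\dots,e_n\in(0,1)$, and consider
$$\max\big\{\mathcal E(\gamma_s*m_1*\dots*m_n)\ :\ m_j\in\mathcal M,\ \mathcal E(m_j)\le e_j\ \text{for all }j\big\}.\tag{5}$$
The maximum exists by compactness, and it is positive. Fix a maximizer $(m_j)$. Let $Y_j\sim m_j/|m_j|$ and $Z\sim\sqrt{2s}\,N$ be independent, and let $W_j$ be the density of
$$Z+\sum_{i\ne j}(Y_i-Y_i').$$

**Lemma 8 (Optimality conditions, proof in Appendix B).** For every $j$ we have $\int e^x\,dm_j=\int e^{-x}\,dm_j=1$. Moreover, $Y_j$ has a density $f_j$ whose support is a compact interval $I_j$, and for some $c_j\in(0,1)$,
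$$f_j*W_j=c_jf_j\quad\text{on }I_j.\tag{6}$$

The kernel $e^{-|x|}$ has disappeared from (6). This allows us to study the system through a convex problem with kernel $|x|$.

**Lemma 9 (Structure, proof in Appendix C).** Every $f_j$ is even and log-concave, and $\sum_jc_j^2\le1$.

Thus each $W_j$ is regular. If $n=1$, then $W_1$ is Gaussian. If $n\ge2$, then some $c_j$ is at most $1/\sqrt2$. The next lemma covers both cases.

**Lemma 10 (Gaussian domination, proof in Appendix D).** Let $Y$ have an even log-concave density $f$ with support $[-r,r]$. Suppose that $f*W=cf$ on $[-r,r]$, where $W$ is regular. Suppose also that $c\le1/\sqrt2$ or that $W$ is Gaussian. Then, with $b=2\log\mathbb E\cosh Y$,
$$\cosh Y\le_{cx}\cosh(\sqrt b\,N).$$

This is the order needed to make a replacement in (2).

**Observation 11.** If $R$ has a regular density $\rho$, then $k(x)=\mathbb Ee^{-|x+R|}$ is a convex function of $\cosh x$.

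*Proof.* The function $k$ is even and smooth, and $k''=k-2\rho$. We must show that $k'(x)/\sinh x$ is nondecreasing for $x>0$. Its derivative has the sign of $k''\sinh x-k'\cosh x$. This expression vanishes at $0$, and its derivative is $(k'''-k')\sinh x=-2\rho'\sinh x\ge0$. ∎

*Proof of Proposition 7.* We use induction on $n$, for all $s$ simultaneously. The case $n=0$ is an equality. If some $m_j$ is $0$, both sides are infinite, and if some $m_j$ is $\delta_0$, it can be deleted. Otherwise put $e_j=\mathcal E(m_j)\in(0,1)$. Passing to a maximizer of (5) does not increase the left side or decrease the right side, so we may assume that $(m_j)$ is a maximizer.

By Lemmas 8 and 9, Lemma 10 applies to some $Y_j$, say $Y_n$. Let $b=2\log\mathbb E\cosh Y_n$. Since $\int\cosh x\,dm_n=1$, we have $|m_n|=e^{-b/2}=|\gamma_b|$. Let $R$ have density $W_n$, independently of all other variables. Two applications of Lemma 10 and Observation 11 give
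$$\mathbb Ee^{-|Y_n-Y_n'+R|}\ \le\ \mathbb Ee^{-|\sqrt bN-Y_n'+R|}\ \le\ \mathbb Ee^{-|\sqrt bN-\sqrt bN'+R|}.$$
In each application, the sum of the two variables not being replaced has a regular density. By (2),
$$\mathcal E(\gamma_s*m_1*\dots*m_n)\le\mathcal E(\gamma_{s+b}*m_1*\dots*m_{n-1}).$$
The induction hypothesis and Proposition 5 now yield
$$\tau(\gamma_s*m_1*\dots*m_n)\ge s+b+\frac3\pi\sum_{j<n}\tau(m_j)\ge s+\frac3\pi\sum_{j\le n}\tau(m_j).\qquad∎$$

## 6 Other Related Works

The additivity of $d^2$ for Gaussian observations is classical [8]. Su and Liu [20] computed the optimal linear combination of Gaussian markers, and Fong et al. [7] used their formula to guarantee AUC gains from additional features in Gaussian models.

For general distributions, Barrett, Abbey and Clarkson [2] expressed the optimal AUC through the moments of the likelihood ratio. They proposed an approximation that reads $d^2\approx-8\log|m|$ in our notation. Shapiro [18] and Kang and Hajek [9] proved bounds on the AUC in terms of the Bhattacharyya coefficient. Bounds of this kind cannot give Theorem 1 on their own. The profile $\theta\delta_0$ shows that the best lower bound on $F$ in terms of $|m|$ is $1-|m|^2$, which for weak Gaussian features is of order $\sum d(a)^2$ rather than its square root.

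The closest tensorization result we know is due to Kontorovich [12]. It says that the total variation distance between product measures is at least a universal constant times $\min\{1,\|\delta\|_2\}$, where $\delta$ is the vector of marginal distances. Since $F$ is within a factor of two of total variation, this gives the order $1/\sqrt k$ in Corollary 3, and it gives Corollary 4 with a smaller constant. Theorem 1 has the optimal constant and holds at all signal levels. Entropy power inequalities with a constant below one are also known for Rényi entropies [3]. Selection by individual scores was studied for other objectives by Kleinberg and Raghu [11].

Several of our tools have precedents. The comparison $|m|\le|u_r|$ in Section 4 is a form of the isoperimetric inequality in the Lorentzian plane (see [1]), applied to the ROC curve. Convexity in quantile functions is the one-dimensional case of displacement convexity [15]. Replacing summands by Gaussians against a unimodal remainder is the method of Latała and Oleszkiewicz [13], and Observation 11 is a hyperbolic version of their key step. Densities that are log-concave in $x^2$, and log-concave normalized moments, are used for sharp Khintchine inequalities in [6, 16]. Those works begin with a structured class of distributions. Here the distributions are arbitrary, and the main task is to show that the worst ones have enough structure.

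## 7 Conclusion

Under the naïve Bayes assumption, squared detectability is superadditive up to the factor $3/\pi$, and no larger factor is valid. The Gaussian rule for combining features is therefore a distribution-free guarantee, up to $0.0056$ in AUC. We have not determined the best constant for a fixed number of features or for a fixed vocabulary size. In particular, Theorem 2 leaves open whether the constant $1$ is valid for features with at most four values.

## Appendix A. Proof of Lemma 6

Say that a function on an interval $(0,r_*)$ has *type* $(+,-)$ if it is nonnegative up to some point and nonpositive afterwards. Either part may be empty. If a function tends to $0$ at $0$ and its derivative has type $(+,-)$, then so does the function. We apply this principle three times.

Put
$$\ell=\log\frac{\sinh r}r,\qquad v=r\coth r-1,\qquad \delta=\frac{4(\pi-3)}3 .$$
Then $0<\delta<1/5$, because $3<\pi<3.15$. The function $v$ increases from $0$ to $\infty$, and
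$$r\ell'=v,\qquad rv'=r^2-v-v^2 .$$
Let $H_0$ and $H_1$ be the left and right sides of the lemma. Both tend to $0$ at $0$ and to $1$ at $\infty$, so it suffices to show that $H_1'-H_0'$ has type $(+,-)$. We have
$$H_0'=\frac{2v}{r^2}e^{-2\ell},\qquad H_1'=\sqrt{\frac23}\,\frac v{r\sqrt\ell}\,e^{-2\pi\ell/3}.$$
So $H_1'-H_0'$ has the sign of
$$D_1=2\log\frac{H_1'}{H_0'}=\log\frac{r^2}{6\ell}-\delta\ell .$$

Now $D_1(0+)=0$ and $r\ell D_1'=\ell(2-\delta v)-v$. This is negative for $r\ge r_*$, where $v(r_*)=2/\delta$. On $(0,r_*)$ it has the sign of
$$D_2=\ell-\frac v{2-\delta v}.$$
Next, $D_2(0+)=0$, and $D_2'$ has the sign of
$$D_3=\tfrac12r(2-\delta v)^2D_2'=P(v)-r^2,$$
where
$$P(v)=v+v^2+2v(1-\delta v/2)^2=3v+(1-2\delta)v^2+\tfrac12\delta^2v^3 .$$
It remains to show that $D_3$ has type $(+,-)$ on $(0,r_*)$. Differentiation gives
$$rD_3'+(P'(v)-2)D_3=2v(1-\delta v/2)^2P'(v)-2P(v)=2v^2Q(v),$$
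where
$$Q(v)=(1-5\delta)-\Big(2\delta-\frac{23}4\delta^2\Big)v+\frac{\delta^2}2(1-5\delta)v^2+\frac38\delta^4v^3 .$$
Since $\delta<1/5$, the cubic $Q$ is convex on $[0,\infty)$ and $Q(0)>0$. Also $Q(2/\delta)=-1-\delta/2<0$. So $Q$ has type $(+,-)$ on $(0,2/\delta)$.

Let $\omega(r)=\exp\int_1^r(P'(v(t))-2)\,dt/t$. Since $P'\ge3$, we have $\omega\le1$ on $(0,1)$, and so $\omega D_3\to0$ at $0$. The derivative of $\omega D_3$ has the sign of $Q(v)$. Hence $D_3$ has type $(+,-)$, and therefore so do $D_2$ and $D_1$. ∎

## Appendix B. Proof of Lemma 8

Fix $j$, and write $m=m_j$, $W=W_j$ and $g=W*m$. Because of the Gaussian summand $Z$, both $W$ and $g$ are positive and smooth, have bounded derivatives, and vanish at infinity. Also $W$ is even.

**Multipliers.** As a function of its $j$-th argument $\nu$, the objective in (5) is a positive multiple of $\langle W*\nu,\nu\rangle$. The feasible set for $\nu$ is convex. Differentiating along segments from $m$ shows that $m$ maximizes the linear functional $\langle g,\nu\rangle$ on this set.

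We work in the cone of nonnegative measures that integrate $\cosh$. The three constraints are convex, and $\nu=0$ satisfies them strictly. By the Lagrange multiplier theorem [14, §8.3], there are $\alpha,\beta,c\ge0$ such that $m$ maximizes
$$\langle g,\nu\rangle-\frac c2\langle\nu,\nu\rangle-\int(\alpha e^x+\beta e^{-x})\,d\nu$$
over the cone, and each constraint with a positive multiplier is tight. Define the continuous function
$$w(x)=\alpha e^x+\beta e^{-x}-\int e^{-|x-y|}\big(g(y)\,dy-c\,m(dy)\big).$$
Adding a small atom to $m$ shows that $w\ge0$. Multiplying $m$ by a scalar shows that $\int w\,dm=0$. Thus $w$ vanishes on the support $I$ of $m$. In the sense of distributions,
$$w''=w+2g-2c\,m.\tag{7}$$

**The support is a nondegenerate interval.** On a bounded component of $\mathbb R\setminus I$, the function $w$ would be strictly convex and vanish at both ends, contradicting $w\ge0$. So $I$ is an interval. At $x\in I$ the derivative $w'$ jumps by $-2c\,m(\{x\})$. Since $x$ is a minimum of $w$, this forces $c\,m(\{x\})=0$.

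Suppose that $I=\{x\}$. Then $c=0$, and the equations $w(x)=w'(x)=0$ give
$$\alpha=\int_x^\infty e^{-y}g(y)\,dy>0,\qquad\beta=\int_{-\infty}^xe^yg(y)\,dy>0.$$
Both exponential constraints are then tight, so $m=\delta_0$. This contradicts $e_j<1$.

So $I$ has an interior, on which (7) reads $c\,m=g\,dx$. Hence $c>0$, the measure $m$ has no atoms, and $m=c^{-1}g\mathbf 1_I\,dx$. This is (6).

**The support is bounded.** Since $W'$ is odd,
$$\frac1c\int_Igg'=\int g'\,dm=\iint W'(x-y)\,m(dx)\,m(dy)=0 .$$
So $g$ has the same limit at the two ends of $I$. As $g$ is positive and vanishes at infinity, $I$ is not a half-line. If $I=\mathbb R$, then $W*m=cm$, so the characteristic function of $W$ is constant near $0$. This is impossible, since its modulus at $t$ is at most $e^{-st^2}$. Thus $I=[x_0,x_1]$, and integrating (6) over $I$ gives $c<1$.

Finally, for $x\in I$,
$$0=w(x)=\Big(\alpha-\int_{x_1}^\infty e^{-y}g\Big)e^x+\Big(\beta-\int_{-\infty}^{x_0}e^yg\Big)e^{-x}.$$
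Therefore $\alpha,\beta>0$, and both exponential constraints are tight. ∎

## Appendix C. Proof of Lemma 9

Let $\xi_1,\dots,\xi_{2n}$ be uniform on $(0,1)$, independent of each other and of $Z$. We identify an integrable law with its quantile function $q$, so that $G(q)=2\int_0^1(2u-1)q(u)\,du$. For a bounded random variable $\psi$ it follows that
$$\mathbb E[\psi\mid\xi_i]=c\,(2\xi_i-1)\quad\Longrightarrow\quad\mathbb E[\psi\,q(\xi_i)]=\frac c2\,G(q)\ \text{ for every }q.\tag{8}$$
Call a tuple $(q_1,\dots,q_{2n})$ *balanced* if the sum $S=Z+\sum_iq_i(\xi_i)$ satisfies
$$\mathbb E[\operatorname{sign}S\mid\xi_i]=c_i(2\xi_i-1)$$
for all $i$ and some constants $c_i$.

**Step 1: the maximizer gives a balanced tuple.** Let $q_j$ and $q_{n+j}$ be the quantile functions of $Y_j$ and $-Y_j'$. Then $S=Z+\sum_j(Y_j-Y_j')$, and
$$\mathbb E[\operatorname{sign}S\mid Y_j=x]=2\int_{-\infty}^xf_j*W_j-1 .$$
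By (6), on $I_j$ this equals $2c_j\Pr[Y_j\le x]$ plus a constant. The constant is $-c_j$, because $\mathbb E\operatorname{sign}S=0$. The reflected density also satisfies (6), so the same argument applies to $-Y_j'$. Hence the tuple is balanced, with $c_{n+j}=c_j$. Put $G_i=G(q_i)>0$, and note that $G_{n+j}=G_j$.

**Step 2: the bound on the constants.** Let $\Sigma=\sum_{i\le2n}c_i^2$ and $T=\sum_{i\le 2n}c_i\Phi^{-1}(\xi_i)$. Since $G(N)=2/\sqrt\pi$, (8) gives
$$\Sigma/\sqrt\pi=\mathbb E[T\operatorname{sign}S]\le\mathbb E|T|=\sqrt{2\Sigma/\pi}.$$
So $\Sigma\le2$, which says that $\sum_{j\le n}c_j^2\le1$.

**Step 3: uniqueness.** Let $(\tilde q_i)$ be another balanced tuple with $G(\tilde q_i)=G_i$, and let $\tilde S=Z+\sum_i\tilde q_i(\xi_i)$. By (8),
$$\mathbb E|\tilde S|\ge\mathbb E[\tilde S\operatorname{sign}S]=\mathbb E[S\operatorname{sign}S]=\mathbb E|S|.$$
The roles of the tuples can be exchanged, so equality holds, and $S\tilde S\ge0$ almost surely. The variable $Z$ has a positive density and is independent of the $\xi_i$. If $S-Z$ and $\tilde S-Z$ differed with positive probability, then $-Z$ would lie strictly between them with positive probability, giving $S\tilde S<0$. Hence $\sum_i(q_i-\tilde q_i)(\xi_i)=0$ almost surely. The summands are independent, so each $q_i-\tilde q_i$ is constant.

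**Step 4: a balanced tuple of even log-concave laws.** Minimize $\mathbb E|Z+\sum_i\tilde q_i(\xi_i)|$ over even log-concave laws with $G(\tilde q_i)=G_i$. By Jensen's inequality their first absolute moments are at most $G_i$, so their tails are uniformly exponential. The feasible set is therefore weakly compact and the objective is continuous on it. Let $(\tilde q_i)$ be a minimizer.

Fix $i$ and let $R=Z+\sum_{l\ne i}\tilde q_l(\xi_l)$, which has a regular density. One summand of $R$ has Gini mean difference $G_i$, and the remaining sum is independent of it and has full support. Strict Jensen's inequality gives $G(R)>G_i$.

As $r$ runs from $0$ to $\infty$, the Gini mean difference of $R$ conditioned on $[-r,r]$ varies continuously from $0$ to $G(R)$. Choose $r$ for which it equals $G_i$. Let $q$ be the quantile function of this conditional law, which is even and log-concave.

With $c=\Pr[|R|\le r]$ we have $\Pr[R\le q(u)]=(1-c)/2+cu$. So $\psi=\operatorname{sign}(q(\xi_i)+R)$ satisfies $\mathbb E[\psi\mid\xi_i]=c(2\xi_i-1)$. By (8),
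$$\mathbb E|\tilde q_i(\xi_i)+R|\ \ge\ \mathbb E[(\tilde q_i(\xi_i)+R)\psi]\ =\ \mathbb E|q(\xi_i)+R| .$$
Minimality forces equality. Since $R$ has a positive density, the argument of Step 3 gives $\tilde q_i=q$ almost everywhere. Thus $\psi=\operatorname{sign}\tilde S$, and the balance condition holds at $i$. As $i$ was arbitrary, $(\tilde q_i)$ is balanced.

By Steps 1, 3 and 4, each $f_j$ is log-concave and symmetric about some point. That point is $0$, because $\int e^x\,dm_j=\int e^{-x}\,dm_j$. ∎

## Appendix D. Proof of Lemma 10

The equation $f*W=cf$ shows that $f$ is positive and smooth on $[-r,r]$.

### D.1 An Endpoint Inequality

We first show that
$$f(r)^2\ \ge\ (1-c)\,f(0)^2.\tag{9}$$
Multiply $cf'=f*W'$ by $f$ and integrate over $[0,r]$. In the resulting double integral, the square $[0,r]^2$ contributes nothing, because $W'$ is odd. Reflecting the remaining square gives
$$\frac c2\big(f(0)^2-f(r)^2\big)=\int_0^r\!\!\int_0^rf(x)f(y)\,\big(-W'(x+y)\big)\,dx\,dy.\tag{10}$$
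The function $T(t)=2\int_t^\infty W$ is log-concave with $T(0)=1$, so $T(t+u)\le T(t)T(u)$ for $t,u\ge0$. Hence
$$\int_0^t\!\!\int_0^u-W'(x+y)\,dy\,dx=\frac{1-T(t)-T(u)+T(t+u)}2\ \le\ 2\int_0^tW\int_0^uW .$$
On $[0,\infty)$, the nonincreasing function $f$ is a nonnegative mixture of the indicators $\mathbf 1_{[0,t]}$. So the right side of (10) is at most $2(\int_0^rfW)^2=c^2f(0)^2/2$. This proves (9).

### D.2 The Case $c\le1/\sqrt2$

By (9), $f(r)\ge(1-\kappa)f(0)$ with $\kappa=0.46$. Let $V=2f(0)|Y|$. Its density $h$ is nonincreasing and log-concave, with $h(0)=1$. Let $y(p)$ be its quantile function, and put $J(p)=h(y(p))=1/y'(p)$.

Since $J'=(h'/h)\circ y$, the function $J$ is concave and nonincreasing. Also $J(0)=1$ and $J(1)\ge1-\kappa$. For $0\le u\le p<1$, concavity on $[u,1]$ gives
$$\frac{J(p)}{J(u)}\ \ge\ 1-\kappa\,\frac{p-u}{1-u}.\tag{11}$$
Taking $u=0$ yields $y(p)\le-\kappa^{-1}\log(1-\kappa p)$. With $\lambda=-\log0.54$, it follows that
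$$\mathbb EV^2\le\frac{2-0.54(\lambda^2+2\lambda+2)}{0.46^3}=0.508\ldots<0.72^2.\tag{12}$$

Let $t=t(p)$ be the quantile function of $|N|$, so that $p=2\Phi(t)-1$.

**Claim.** For each $\sigma\in(0,0.72]$, the function $y-\sigma t$ is first positive and then negative on $(0,1)$.

*Proof of the claim.* Let $p_0=2\Phi(0.8)-1=0.57628\ldots$. For $p\le p_0$, we have $y\ge p$ because $h\le1$. Concavity of $\Phi$ on $[0,\infty)$ then gives $y/t\ge p_0/0.8>0.72$. Since $y/t\to0$ as $p\to1$, it suffices to show that $y/t$ is strictly decreasing on $[p_0,1)$.

We have $(\log y)'=1/(yJ)$ and $(\log t)'=1/(2t\varphi(t))$, so we need $yJ>2t\varphi(t)$. Integrating (11) over $u\in[0,p]$ gives
$$yJ-2t\varphi(t)\ \ge\ \Delta(p):=p-\kappa\big(p+(1-p)\log(1-p)\big)-2t\varphi(t).$$
At $p_0$, to four decimals, $\Delta(p_0)=0.5763-0.0977-0.4635>0$. By Jensen's inequality and $\mathbb E|N|<0.8$,
$$1-p=e^{-t^2/2}\,\mathbb Ee^{-t|N|}\ge e^{-t^2/2-0.8t}.$$
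Therefore, for $t\ge0.8$,
$$\Delta'(p)=t^2+\kappa\log(1-p)\ge0.77t^2-0.368t>0 .$$
So $\Delta>0$ on $[p_0,1)$, which proves the claim.

Now take $\sigma^2=\mathbb EV^2$. By (12), the claim and the cut criterion, $V^2\le_{cx}\sigma^2N^2$. Since $x\mapsto\cosh\sqrt x$ is convex,
$$e^{b/2}=\mathbb E\cosh Y\le\mathbb E\cosh\frac{\sigma N}{2f(0)} .$$
Hence $2f(0)\sqrt b\le\sigma\le0.72$, and the claim also applies with $2f(0)\sqrt b$ in place of $\sigma$. So the quantile function of $\cosh Y$ is first above and then below that of $\cosh(\sqrt bN)$. The two means are equal, and the cut criterion completes this case.

### D.3 The Case of Gaussian $W$

We show that $\log f$ is a concave function of $x^2$ on $[-r,r]$. This property is invariant under scaling, so in proving it we may take $W=\varphi$.

Let $\mathcal C$ be the class of even, positive, continuous functions $h$ on $[-r,r]$ for which $\log h$ is concave in $x^2$. Extend them by zero, and let $\mathcal Th$ be the restriction of $h*\varphi$ to $[-r,r]$. Expanding $\cosh(xy)$ gives
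$$(h*\varphi)(x)=\varphi(x)\,B(x^2/2),$$
where
$$B(z)=\sum_{k\ge0}b_k\frac{z^k}{k!},\qquad b_k=\frac{\sqrt\pi}{2^k\,\Gamma(k+\frac12)}\int_0^\infty t^{k-1/2}\,h(\sqrt t)\,e^{-t/2}\,dt .$$
For an integrable log-concave function $g$ on $(0,\infty)$, the map $p\mapsto\Gamma(p)^{-1}\int_0^\infty t^{p-1}g(t)\,dt$ is log-concave on $(0,\infty)$ [4]. So for $h\in\mathcal C$, the ratios $b_{k+1}/b_k$ are nonincreasing.

The quotient $B'(z)/B(z)$ is the mean of these ratios under weights proportional to $b_kz^k/k!$. These weights increase stochastically with $z$, so $B'/B$ is nonincreasing. Thus $B$ is log-concave, and $\mathcal T$ maps $\mathcal C$ into itself.

The operator $\mathcal T$ on $L^2[-r,r]$ is self-adjoint, with a continuous, strictly positive kernel. By the Perron–Frobenius theorem for such kernels, its top eigenvalue is simple, strictly dominates the others in modulus, and has a positive eigenfunction. The positive eigenfunction $f$ cannot be orthogonal to that one, so the top eigenvalue is $c$. Hence $c^{-k}\mathcal T^k\mathbf 1$ converges to a positive multiple of $f$ in $L^2$, and uniformly after one more application of $\mathcal T$. Therefore $f\in\mathcal C$.

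Return to the original scale, and let $\varphi_b$ be the density of $\sqrt bN$. Since $\log(f/\varphi_b)$ is concave in $x^2$, the set $\{x\ge0:f(x)>\varphi_b(x)\}$ is a bounded interval, with endpoints $x_1<x_2$. Given a convex function $\psi$, let $L$ be the affine function that agrees with it at $\cosh x_1$ and $\cosh x_2$. Then
$$(\psi-L)(\cosh x)\cdot(f-\varphi_b)(x)\le0\qquad\text{for all }x.$$
The choice of $b$ gives $\int L(\cosh x)(f-\varphi_b)\,dx=0$. Integrating the displayed inequality yields $\mathbb E\psi(\cosh Y)\le\mathbb E\psi(\cosh(\sqrt bN))$. ∎
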